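# GIBBS STRUCTURE OF NORMALIZED RANDOM MEASURES: EIGHT OBSERVATIONS SUFFICE, WITH SHARP STABILITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A normalized random measure with independent increments (NRMI) is known to have Gibbs structure at all sample sizes only if its jumps are those of a generalized gamma process. For NRMIs without drift or fixed atoms, we show that one linear relation among three probabilities of partitions of eight observations already forces this conclusion. For no index $\sigma\in(0,1)$ does Gibbs structure for seven observations suffice. The characterization is also stable. If the relation with index $\sigma\in(0,1)$ fails by $\Delta$, then the partition of $n$ observations is within $C_{n,\sigma}\Delta^{\alpha}$, in total variation, of the one induced by a mixture of a generalized gamma NRMI and a one-atom prior. Here $\alpha=\min\{1/3,1/(4\sigma)\}$, and this exponent is optimal. As a consequence we identify the Gibbs-type priors with $\sigma\in(0,1)$ whose partitions are limits of those of NRMIs.

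*Key words and phrases:* Bayesian nonparametrics, exchangeable partitions, generalized gamma process, Gibbs-type priors, normalized random measures with independent increments, stability of characterizations.

## 1. Introduction

Two extensions of the Dirichlet process are prominent in Bayesian nonparametrics. Normalized random measures with independent increments (NRMIs), due to Regazzini, Lijoi and Prünster (2003), have a tractable posterior; see James, Lijoi and Prünster (2009). Gibbs-type priors, based on the partitions of Gnedin and Pitman (2005) and reviewed in De Blasi et al. (2015), have a tractable prediction rule. If the sample displays $k$ distinct values $X_j^*$ with frequencies $n_j$, this rule is

$$\mathbb P[X_{n+1}\in\cdot\mid X_1,\dots,X_n]=g_0(n,k)P_0+g_1(n,k)\sum_{j=1}^k(n_j-\sigma)\delta_{X_j^*}.\tag{1.1}$$

Lijoi, Prünster and Walker (2008, Proposition 2) showed that, for $\sigma\in(0,1)$, the two classes have only the generalized gamma NRMIs in common. Cerquetti (2007) gave another derivation, based on a statement in Pitman (2003, Section 4.2), and added the cases $\sigma\le0$. Both works assume that the Gibbs structure holds exactly and at every sample size. They leave open whether another NRMI can obey (1.1) up to a prescribed sample size, and what can be said of a NRMI that obeys it approximately.

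This paper answers both questions for NRMIs without drift or fixed atoms, with no regularity assumption on the Lévy measure. Gibbs structure for eight observations forces generalized gamma jumps, and a single equation among three partition probabilities is enough. For each $\sigma\in(0,1)$, on the other hand, there are other NRMIs whose first seven observations have exactly the law given by a Gibbs-type prior. Our main result is a stability theorem for $\sigma\in(0,1)$. The amount $\Delta$ by which the single equation fails controls the partition at every sample size, uniformly over all NRMIs. The optimal rate is $\Delta^{1/3}$ for $\sigma\le3/4$ and $\Delta^{1/(4\sigma)}$ for $\sigma>3/4$. The approximating class has to be enlarged by mixing with a prior that has one atom.

The differential equation that identifies the generalized gamma process is already in Lijoi, Prünster and Walker (2008). It is equivalent to the power variance property studied by Bar-Lev and Enis (1986). What we add at this point is that its integrated square is a linear combination of partition probabilities. Forcing an infinite object by finitely many densities through a Cauchy–Schwarz argument is familiar from quasi-random graphs (Chung, Graham and Wilson (1989)). The closest finite-sample result we know concerns a different model. Albuquerque, Macêdo and Ospina (2026) show that Gibbs structure of the allelic partition of six individuals, but not of five, characterizes Kingman's coalescent among $\Lambda$-coalescents.

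Section 2 collects the definitions and the known facts that we use. Section 3 contains the characterization, the counterexamples at sample size seven and the stability theorem. The last of these is proved in the Appendix.

## 2. Gibbs Structure and Normalized Random Measures

Let $X_1,X_2,\dots$ be conditionally i.i.d. given an almost surely discrete random probability measure $\tilde P$ on a Polish space $\mathbb X$. Ties among $X_1,\dots,X_n$ determine a partition of $\{1,\dots,n\}$. For an integer partition $\lambda=(n_1,\dots,n_k)$ of $n$, let $\Pi(\lambda)$ be the probability of any one set partition with these block sizes. The function $\Pi$ is the exchangeable partition probability function (EPPF). We write $d_n(\tilde P,\tilde Q)$ for the total variation distance between the laws of the partitions of $\{1,\dots,n\}$ under two priors. For any sequence $(c_j)$ we put $c_\lambda=\prod_jc_{n_j}$.

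### 2.1. Gibbs structure at a given sample size

For $\sigma<1$, let $c_j=\Gamma(j-\sigma)/\Gamma(1-\sigma)$.

**Definition 1.** A prior has *Gibbs structure with index $\sigma$ at sample size $n$* if there are weights $V_{n,k}$ such that $\Pi(\lambda)=V_{n,k}c_\lambda$ for every partition $\lambda$ of $n$ with $k$ parts. It is a *Gibbs-type prior* if this holds for all $n$, and the distinct observations are i.i.d. from a non-atomic $P_0$, independently of the partition.

Since $\Pi$ is consistent in $n$, Gibbs structure at one sample size implies it at all smaller ones. We measure departures from it by the *defect*

$$\Delta_\sigma=(1-\sigma)^2\,\Pi(3,3,1,1)-2(1-\sigma)(2-\sigma)\,\Pi(3,2,2,1)+(2-\sigma)^2\,\Pi(2,2,2,2).\tag{2.1}$$

As $c_2=1-\sigma$ and $c_3=(2-\sigma)c_2$, the defect vanishes under Gibbs structure at sample size eight. Hence, for $\sigma\in(0,1)$, we have $|\Delta_\sigma(\tilde P)|\le9\,d_8(\tilde P,\tilde G)$ for every Gibbs-type prior $\tilde G$ with index $\sigma$.

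We use the following facts from Pitman (2003) and Gnedin and Pitman (2005, Theorem 12). Let $\sigma\in(0,1)$, and let $f_\sigma$ be the positive $\sigma$-stable density. Let $V^{(t)}_{n,k}$ be the weights of the normalized stable process conditioned on having total mass $t$. For every probability measure $m$ on $(0,\infty)$, the numbers $\int V^{(t)}_{n,k}\,m(dt)$ are the weights of a Gibbs-type prior, and this array determines $m$. The choice $m(dt)\propto t^{-\vartheta}f_\sigma(t)dt$, with $\vartheta>-\sigma$, gives the Pitman–Yor process, for which

$$V_{n,k}=\frac{\prod_{i=1}^{k-1}(\vartheta+i\sigma)}{\prod_{i=1}^{n-1}(\vartheta+i)}.\tag{2.2}$$

The choices $m(dt)\propto e^{-ct}f_\sigma(t)dt$, with $c\ge0$, give the generalized gamma NRMIs defined next.

### 2.2. NRMIs

Let $\nu$ be a measure on $(0,\infty)\times\mathbb X$ that gives no mass to any set $(0,\infty)\times\{x\}$. Its *jump measure* is $\rho(dv)=\nu(dv\times\mathbb X)$. Put

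$$\psi(u)=\int(1-e^{-uv})\rho(dv),\qquad\tau_j(u)=\int v^je^{-uv}\rho(dv),$$

so that $\psi'=\tau_1$ and $\tau_j'=-\tau_{j+1}$.

**Definition 2.** Suppose that $\psi$ is finite and $\rho$ has infinite mass. If $(v_i,x_i)$ are the points of a Poisson process with intensity $\nu$, then $\tilde P=\sum_iv_i\delta_{x_i}/\sum_iv_i$ is a *NRMI*. It is *homogeneous* if $\nu=\rho\otimes P_0$ for some probability measure $P_0$.

By Pitman (2003) and James, Lijoi and Prünster (2009),

$$\Pi(\lambda)=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\psi(u)}\tau_\lambda(u)\,du.\tag{2.3}$$

The probability that, in addition, the $j$th distinct value lies in $A_j$ for each $j$ is obtained by replacing $\tau_{n_j}$ with $\tau^{A_j}_{n_j}(u)=\int v^{n_j}e^{-uv}\nu(dv\times A_j)$.

The jump measure is *generalized gamma* with index $\sigma\in[0,1)$ (Brix (1999)) if

$$\rho(dv)=\frac{\theta\,e^{-\zeta v}}{\Gamma(1-\sigma)\,v^{1+\sigma}}\,dv,\tag{2.4}$$

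where $\theta>0$ and $\zeta\ge0$, with $\zeta>0$ when $\sigma=0$. In this case $\tau_j(u)=\theta c_j(u+\zeta)^{\sigma-j}$, so (2.3) has Gibbs structure at every sample size. The homogeneous NRMI with this jump measure is the *generalized gamma NRMI*. For $\sigma=0$ it is the Dirichlet process.

### 2.3. Killed generalized gamma priors

**Definition 3.** For $\sigma\in(0,1)$, the class $\mathscr C_\sigma$ consists of the following priors. With probability $\pi\in[0,1]$, the random measure is a unit mass at a point drawn from $P_0$. With probability $1-\pi$, it is a generalized gamma NRMI with index $\sigma$ and prior guess $P_0$.

These priors are of Gibbs type. If $1-\pi=e^{-\kappa}$, then (2.3) remains valid for all $\lambda$ with at least two parts, provided that

$$\psi(u)=\kappa+\frac\theta\sigma\{(u+\zeta)^\sigma-\zeta^\sigma\}.\tag{2.5}$$

This is the Laplace exponent of a generalized gamma subordinator killed at rate $\kappa\geq 0$.

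## 3. Characterization from Eight Observations

We begin with the exact characterization. Its proof does not rely on the earlier ones.

**Proposition 1.** *Let $\tilde P$ be a NRMI and let $\sigma<1$. The following are equivalent:*

*(a) $\Delta_\sigma=0$;*

*(b) $\tilde P$ has Gibbs structure with index $\sigma$ at sample size eight;*

*(c) $\tilde P$ has Gibbs structure with index $\sigma$ at every sample size;*

*(d) $\sigma\in[0,1)$ and $\rho$ is generalized gamma with index $\sigma$.*

*Moreover, every NRMI satisfies*

$$\Pi(3,2,2,1)^2\le\Pi(3,3,1,1)\,\Pi(2,2,2,2),\tag{3.1}$$

*with equality if and only if $\rho$ is generalized gamma. If $X_1$ and $X_2$ are independent given $X_1\ne X_2$, then $\tilde P$ is homogeneous.*

**Proof.** The implications (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) were noted in Section 2. From (2.3),

$$\Delta_\sigma=\frac1{7!}\int_0^\infty u^7e^{-\psi}\{(1-\sigma)\tau_1\tau_3-(2-\sigma)\tau_2^2\}^2\,du.\tag{3.2}$$

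Under (a) the expression in braces vanishes identically, so

$$(\tau_1/\tau_2)'=\tau_1\tau_3/\tau_2^2-1=1/(1-\sigma).$$

Hence $\tau_1/\tau_2=(u+\zeta)/(1-\sigma)$, where $\zeta\ge0$ by positivity. Since $\tau_2=-\tau_1'$, we get $\tau_1=\theta(u+\zeta)^{\sigma-1}$. The function $\psi(u)=\int_0^u\tau_1$ is finite and unbounded, which requires $\sigma\ge0$, and $\zeta>0$ if $\sigma=0$. As $\tau_1$ is the Laplace transform of $v\rho(dv)$, (d) follows.

Inequality (3.1) is the Cauchy–Schwarz inequality for $\tau_1\tau_3$ and $\tau_2^2$ with weight $u^7e^{-\psi}$. Equality holds exactly when $\tau_1\tau_3/\tau_2^2$ is constant. This ratio exceeds one, because $\rho$ is not concentrated at a point. A constant value is therefore $(2-\sigma)/(1-\sigma)$ for some $\sigma<1$, and we are in case (a).

For the last claim, fix a Borel set $A$ and let $P_0(A)=\mathbb P[X_1\in A\mid X_1\ne X_2]$. With $g=\mathbb I_A-P_0(A)$, conditional independence gives

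$$0=\mathbb E[g(X_1)g(X_2);X_1\ne X_2]=\int_0^\infty ue^{-\psi}\{\tau_1^A-P_0(A)\tau_1\}^2du.$$

Thus $\nu(dv\times A)=P_0(A)\rho(dv)$. $\square$

In particular, a NRMI whose first eight observations are generated by (1.1) is a generalized gamma NRMI.

**Remark.** The defect is linear in the prior, and (3.2) is non-negative. Hence a mixture of NRMIs, obtained by making $\nu$ random, has Gibbs structure with index $\sigma$ at sample size eight if and only if $\rho$ is almost surely generalized gamma with that index.

We next show that eight cannot be lowered, even among small perturbations of (2.4).

**Proposition 2.** *Let $\rho_0$ be given by (2.4) with $\sigma\in(0,1)$ and $\zeta>0$. There are continuous functions $f\not\equiv0$, compactly supported in $(0,\infty)$ and with $\sup|f|$ arbitrarily small, with the following property. Under the homogeneous NRMI with jump measure $(1+f)\rho_0$, the vector $(X_1,\dots,X_7)$ has the same law as under some Gibbs-type prior with index $\sigma$. None of these jump measures is generalized gamma.*

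**Proof.** The last claim holds because two generalized gamma densities that agree on an interval are equal. Rescaling the jumps, we may take $\zeta=1$.

There are 15 partitions $\lambda$ of 7. Let $\mathscr Q$ be the 8-dimensional space of polynomials $q=\sum_\lambda b_\lambda\tau_\lambda$, in indeterminates $\tau_1,\dots,\tau_7$, such that

$$\sum_{\lambda\text{ with }k\text{ parts}}b_\lambda c_\lambda=0,\qquad k=1,\dots,7.\tag{3.3}$$

Gibbs structure at sample size seven means that $F_q=\sum_\lambda b_\lambda\Pi(\lambda)$ vanishes for all $q\in\mathscr Q$. On any finite-dimensional space of functions $f$, dominated convergence in (2.3) shows that $F_q$ is continuously differentiable near $f=0$. We claim that, for $q\ne0$, its derivative at $f=0$ is non-zero in some direction.

Suppose not. By (3.3), $b_7=b_{211111}=b_{1111111}=0$. Put $q_0=q$ and $q_j=\partial q/\partial\tau_j$, and let $G_j(u)=u^6e^{-\psi(u)}q_j$, evaluated at $\rho_0$. The derivative of $6!\,F_q$ in the direction $f$ is

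$$\int f(v)\Big\{\sum_{j=0}^6v^j\int_0^\infty e^{-uv}G_j(u)\,du-\int_0^\infty G_0(u)\,du\Big\}\rho_0(dv).$$

The expression in braces must vanish for all $v>0$. Each $G_j$ has bounded derivatives and vanishes to order six at zero. Integrating by parts, we find that $\sum_jG_j^{(j)}$ has a constant Laplace transform, so it is zero.

Write $w=1+u$ and $x=\theta w^\sigma$. Then $\tau_j=c_jxw^{-j}$ and $q_j=w^{j-7}R_j(x)$, where $R_j(x)=q_j(c_1x,\dots,c_6x)$ has degree at most $7-j$. We have shown that

$$\sum_{j=0}^6\frac{d^j}{dw^j}\Big\{(w-1)^6w^{j-7}R_j(x)e^{-x/\sigma}\Big\}=0.\tag{3.4}$$

This identity persists under analytic continuation around $w=0$, which replaces $x$ by $e^{2\pi i\sigma}x$. Let $j$ be the largest index, if any, with $R_j\not\equiv0$. The coefficient of $(w-1)^{6-j}$ in (3.4), on the two branches, gives $R_j(\theta)=R_j(\theta e^{2\pi i\sigma})=0$. These roots are distinct and non-zero. Therefore *the last non-zero $R_j$ is not of the form $x^m(A+Bx)$.*

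Now $R_6=b_{61}x$ and $R_5=x(c_2b_{52}+b_{511}x)$, so both vanish. Then (3.3) with $k=2$ gives $b_{43}=0$. Next $R_4=x^2(c_2b_{421}+b_{4111}x)$, so it vanishes too. This leaves

$$R_3=x^2(2c_3b_{331}+c_2^2b_{322}+c_2b_{3211}x+b_{31111}x^2).$$

As $w\to\infty$, the $j$th term of (3.4) is $w^{-1}e^{-x/\sigma}\{(-1)^je_jx^7+o(x^7)\}$, where $e_j$ is the coefficient of $x^{7-j}$ in $R_j$. All the $e_j$ are already known to vanish except $e_3=b_{31111}$, so $b_{31111}=0$.

It follows that $R_3\equiv0$, that is, $b_{3211}=0$ and $2c_3b_{331}+c_2^2b_{322}=0$. Equation (3.3) with $k=3$ now reads $c_3b_{331}+c_2^2b_{322}=0$, whence $b_{331}=b_{322}=0$. With $k=4$ and $k=5$ it gives $b_{2221}=b_{22111}=0$. Thus $q=0$, and the claim is proved.

By the claim, there are directions $f_1,\dots,f_8$ in which the Jacobian of the eight constraints is invertible. Choose $f_0$ outside their span. The implicit function theorem yields arbitrarily small $f=\sum_{i=0}^8\epsilon_if_i$, with $\epsilon_0\neq0$, for which Gibbs structure holds at sample size seven.

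It remains to check that the resulting weights $(V_{7,k})_k$, which are close to those of $\rho_0$, belong to a Gibbs-type prior. The vectors $\int(V^{(t)}_{7,k})_k\,m(dt)$ form a convex subset of the affine hyperplane defined by total probability one. It suffices to show that the vector of $\rho_0$ is interior to this set, relative to the hyperplane.

Otherwise some linear form $L\ne0$ is non-negative on the set and zero at that vector. Since $\rho_0$ corresponds to a strictly positive mixing density, $L$ vanishes at $(V^{(t)}_{7,k})_k$ for almost every $t$. It then vanishes at (2.2) for all $\vartheta$. The numerators in (2.2) are polynomials in $\vartheta$ of distinct degrees, so $L=0$, a contradiction. $\square$

We come to the main result. A small defect does not force a NRMI to be close to a generalized gamma NRMI with the same index. Indeed, a Dirichlet process with total mass tending to zero has $\Delta_\sigma\to0$ and $\Pi(2)\to1$, whereas (2.4) gives $\Pi(2)\le1-\sigma$. Killing turns out to be the only correction needed.

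**Proposition 3.** *Let $\sigma\in(0,1)$ and $\alpha=\min\{1/3,\,1/(4\sigma)\}$.*

*(i) There are constants $C_{n,\sigma}$, depending only on $n$ and $\sigma$, such that for every NRMI $\tilde P$ there is $\tilde Q\in\mathscr C_\sigma$ with*

$$d_n(\tilde P,\tilde Q)\le C_{n,\sigma}\,\Delta_\sigma(\tilde P)^{\alpha}\qquad\text{for all }n.$$

*(ii) The exponent $\alpha$ cannot be increased, even for $n=4$ and homogeneous $\tilde P$.*

The proof is in the Appendix. By the bound following (2.1), a NRMI within $\epsilon$ of some Gibbs-type prior with index $\sigma$ at sample size eight is within $C_{n,\sigma}(9\epsilon)^\alpha$ of $\mathscr C_\sigma$ at every sample size $n$. The characterization therefore extends to limits of NRMIs.

**Corollary.** *The EPPF of a Gibbs-type prior with index $\sigma\in(0,1)$ is a pointwise limit of EPPFs of NRMIs if and only if the prior belongs to $\mathscr C_\sigma$. In particular, a Pitman–Yor process with $\sigma\in(0,1)$ and $\vartheta\ne0$ is not such a limit.*

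**Proof.** Along an approximating sequence $\Delta_\sigma\to0$, so by Proposition 3 the EPPF is a limit of EPPFs from $\mathscr C_\sigma$. The substitution $s=\psi(u)$ in (2.3) shows that the generalized gamma EPPF is a continuous function of $\beta=\theta\zeta^\sigma/\sigma\in[0,\infty)$ alone. It also gives

$$\Pi(2)=(1-\sigma)\int_0^\infty e^{-s}\big[1-\{\beta/(\beta+s)\}^{1/\sigma}\big]ds,$$

which tends to zero as $\beta\to\infty$. Pass to a subsequence along which $(\pi,\beta)$ converges in $[0,1]\times[0,\infty]$. A limit with $\beta=\infty$ and $\pi<1$ would give positive probability to all observations being distinct, which a discrete prior does not. Every other limit lies in $\mathscr C_\sigma$.

Conversely, add to a generalized gamma random measure an independent stable one with Laplace exponent $\kappa u^{1/N}$, and let $N\to\infty$. The added mass converges in law to $0$ with probability $e^{-\kappa}$, and to $\infty$ otherwise. Its normalization has $\Pi(2)=1-1/N\to1$. This gives every member of $\mathscr C_\sigma$ with $\pi<1$, and the case $\pi=1$ was obtained above from Dirichlet processes.

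Finally, a Pitman–Yor process has infinitely many atoms, and for $\vartheta\neq0$ its mixing density is not proportional to any $e^{-ct}f_\sigma(t)$. $\square$

Propositions 2 and 3 concern $\sigma\in(0,1)$. For $\sigma=0$ we make no claim that eight is minimal, and give no rate.

## 4. Appendix: Proof of Proposition 3

We first outline the argument. On a logarithmic scale, the Laplace exponent solves a system of differential equations whose forcing term is measured by $\Delta_\sigma$. The functions (2.5) solve the unforced system. We isolate an interval on which the forcing is small, and show that its complement contributes little to the EPPF. On that interval we fit a function of the form (2.5), and correct it if its killing rate is negative. Two examples then prove (ii).

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. The constant $C$ depends only on $\sigma$, and on $n$ when a partition of $n$ or an index $j\le n$ is involved. The construction of $\tilde Q$ does not involve $n$. It is enough to compare $\Pi(\lambda)$ for partitions $\lambda$ with $k\ge2$ parts.

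Regard all functions as functions of $t=\log u$, and denote $d/dt$ by a dot. Put $a_j=u^j\tau_j$ and $z=a_1$. Then

$$\Gamma(n)\Pi(\lambda)=\int_{\mathbb R}e^{-\psi}a_\lambda\,dt,\qquad\dot\psi=z,\qquad\dot a_j=ja_j-a_{j+1}.\tag{4.1}$$

Let $\ell=1/10$. The inequalities $x^je^{-x}\le j!(1-e^{-x})$ and $x^je^{-x}\lesssim x\exp(-e^{-\ell}x)$, and the concavity of $\psi$ in $u$, give

$$a_j\le j!\,\psi,\qquad a_j(t)\lesssim z(t-\ell),\qquad\psi(t-\ell)\ge e^{-\ell}\psi(t).\tag{4.2}$$

In particular, $(e^{-\psi}a_\lambda)(t)\lesssim(e^{-\psi}z^k)(t-\ell)$. These statements also hold for (2.5) with $\kappa\ge0$.

Define

$$y=\frac{a_2}{(1-\sigma)z}>0,\qquad h=\frac{(2-\sigma)a_2^2-(1-\sigma)a_1a_3}{(1-\sigma)^2z^2}.$$

By (4.1) and (3.2),

$$\dot z=z\{1-(1-\sigma)y\},\qquad\dot y=y-y^2+h,\qquad E:=\int e^{-\psi}z^4h^2\,dt=\frac{7!\,\Delta_\sigma}{(1-\sigma)^4}.\tag{4.3}$$

Set $\varepsilon=(KE)^{1/4}$, where $K\ge1$ depends only on $\sigma$ and is fixed in Step 2. Set $\gamma=4\alpha$, so that $1<\gamma\le4/3$ and $\sigma\gamma\le1$. We must prove that $d_n\lesssim\varepsilon^\gamma$. The case $\varepsilon=0$ is Proposition 1 and the case $\varepsilon\ge1$ is trivial, so assume $0<\varepsilon<1$.

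*Step 1. The two ends of the line.* Let $t_0$ be the first time at which $e^{-\psi}z^4=\varepsilon^4$, with $t_0=\infty$ if there is none. Since $z\to0$ as $t\to-\infty$, we have $t_0>-\infty$. Define $t_2$ by $e^{-\psi(t_2)}=\varepsilon^2$. We show that

$$\Big(\int_{-\infty}^{t_0+\ell}+\int_{t_2-\ell}^\infty\Big)e^{-\psi}a_\lambda\,dt\lesssim\varepsilon^{4/3}.\tag{4.4}$$

By (4.2), the second integral is at most a constant times the integral of $e^{-s}s^{k-1}$ over $s\ge e^{-2\ell}\psi(t_2)$. This is $\lesssim\varepsilon^{4/3}$ because $2e^{-2\ell}>4/3$.

The first integral is $\lesssim I_k:=\int_{-\infty}^{t_0}e^{-\psi}z^kdt$. For $t\le t_0$ we have $z\le\varepsilon e^{\psi/4}$, $z\le\psi$ and $z\,dt=d\psi$. Hence $I_1\le1$, $I_4\le4\varepsilon^3$, and $I_k\lesssim\varepsilon^2$ for $k\ge3$. To treat $I_2$, we obtain from (4.3) that

$$\frac d{dt}\big[e^{-\psi}z^3(4-3y)\big]=e^{-\psi}z^3\big\{12(1-\sigma)(1-y)^2+3\sigma(2-y)^2-3h-z(4-3y)\big\}.$$

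The function in square brackets tends to zero as $t\to-\infty$, and is at most $4\varepsilon^3$ for $t\le t_0$. The expression in braces is at least $c-3|h|-4z$, for some $c=c(\sigma)>0$. Integration and the Cauchy–Schwarz inequality give

$$I_3\lesssim\varepsilon^3+E^{1/2}I_2^{1/2},\qquad I_2\le(I_1I_3)^{1/2}\le I_3^{1/2}.$$

Thus $I_3\lesssim\varepsilon^3+\varepsilon^2I_3^{1/4}$. It follows that $I_3\lesssim\varepsilon^{8/3}$ and $I_2\lesssim\varepsilon^{4/3}$, which proves (4.4).

If $t_0\ge t_2$, then (4.4) proves (i) with $\pi=1$. From now on, let $t_0<t_2$.

*Step 2. Growth on $J=[t_0,t_2]$.* Put $\eta=z(t_0)$, $p=e^{-\psi(t_0)}$ and $s=\psi-\psi(t_0)$. Then $p\eta^4=\varepsilon^4$ and $p>\varepsilon^2$, so $\eta<1$. Using also $\dot z\le\dot s$, we have on $J$

$$e^s\le\eta^{-2},\qquad z\le1+s,\qquad\int_Je^{-s}z^4h^2\,dt\le\eta^4/K.\tag{4.5}$$

As $t_0$ is a first passage time, $\dot z(t_0)>0$, and so $y(t_0)\le1/(1-\sigma)$.

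Suppose that $T\in J$ satisfies $\int_{t_0}^T|h|\le1/4$. Almost everywhere, the derivative of $(y-1)_+$ is at most $-(y-1)_++|h|$. Hence $\int_{t_0}^T(y-1)_+\lesssim1$. Since $\dot z/z\ge\sigma-(y-1)_+$, we get

$$z(t')\gtrsim e^{\sigma(t'-t)}z(t),\qquad t_0\le t\le t'\le T.\tag{4.6}$$

In particular $s\lesssim z$ on $[t_0,T]$. Splitting according to whether $z\le1$ or $z>1$ gives $\int_t^{t'}e^sz^{-4}\lesssim z(t)^{-4}+e^{s(t')}$. By (4.5) and the Cauchy–Schwarz inequality,

$$\int_t^{t'}|h|\lesssim K^{-1/2}\eta^2\{z(t)^{-2}+e^{s(t')/2}\}.\tag{4.7}$$

Thus $\int_{t_0}^T|h|\lesssim K^{-1/2}$, with a constant that does not depend on $K$. Fix $K$ so large that this bound is at most $1/8$. By continuity in $T$, we conclude that $\int_J|h|\le1/8$, and that (4.6) and (4.7) hold throughout $J$.

Let $t_1$ be the first time in $J$ at which $z=1$, or $t_2$ if there is none. On $[t_0,t_1]$ we have $\eta\lesssim z\le1$ and $s\lesssim1$. On $(t_1,t_2]$ we have $e^{\sigma(t-t_1)}\lesssim z\le1+s$.

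*Step 3. Fitting an unforced solution.* Let $t_*$ be the first time in $[t_0,t_1]$ at which $y\ge1/2$, or $t_1$ if there is none. Choose $\zeta\ge e^{t_*}$ so that $y_0=u/(u+\zeta)$ equals $\min\{y,1/2\}$ at $t_*$. The difference $r=y-y_0$ solves

$$\dot r=(1-y-y_0)r+h.$$

We have $r(t_*)=0$ unless $t_*=t_0$, in which case $|r(t_*)|\lesssim1$.

Before $t_*$, the coefficient $1-y-y_0$ is non-negative. Solving backward and using (4.7) gives

$$|r|\lesssim(\eta/z)^2\qquad\text{on }[t_0,t_*].\tag{4.8}$$

Suppose that $t_*<t_1$, so that $\zeta=e^{t_*}$. Since $\dot y\ge-|h|$ wherever $y\le1$, we have $y\ge1/4$ on $[t_*,t_2]$. There the derivative of $|1-y|$ is at most $-|1-y|/4+|h|$ almost everywhere. Hence $|1-y|$ has integral $\lesssim1$ over $[t_*,t_2]$, as does $1-y_0$. For $t_*\le t\le t'\le t_2$ it follows that

$$z(t')\asymp e^{\sigma(t'-t)}z(t),\qquad\exp\int_t^{t'}(1-y-y_0)\asymp e^{-(t'-t)}\lesssim\Big\{\frac{z(t)}{z(t')}\Big\}^{\gamma}.\tag{4.9}$$

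By (4.5) and (4.6),

$$\int_{t_0}^{t_1}z^\gamma|h|\lesssim\eta^2\Big(\int_{t_0}^{t_1}z^{2\gamma-4}\Big)^{1/2}\lesssim\eta^\gamma.$$

Solving forward from $t_*$ therefore gives $|r|\lesssim(\eta/z)^\gamma$ on $[t_*,t_1]$. In view of (4.8), this bound holds on all of $[t_0,t_1]$, whether or not $t_*<t_1$.

For $t\in(t_1,t_2]$ we use only $1-y-y_0\le1$, together with (4.7):

$$|r(t)|\le e^{t-t_1}\Big\{|r(t_1)|+\int_{t_1}^t|h|\Big\}\lesssim(1+s)^{1/\sigma}\eta^\gamma e^{s/2}\lesssim\eta^\gamma e^{\gamma s/2}\le1.$$

Let $\psi_0$ have the form (2.5) with this $\zeta$, and put $z_0=\dot\psi_0=\theta u(u+\zeta)^{\sigma-1}$. Choose $\theta>0$ and $\kappa\in\mathbb R$ so that $z_0=z$ and $\psi_0=\psi$ at $t_1$. The derivative of $\log(z/z_0)$ is $-(1-\sigma)r$. We integrate from $t_1$, using (4.6) to the left and $dt\lesssim ds$ to the right. This gives

$$|\log(z/z_0)|\lesssim(\eta/z)^\gamma\ \text{ on }[t_0,t_1],\qquad|\log(z/z_0)|\lesssim\eta^\gamma e^{\gamma s/2}\ \text{ on }(t_1,t_2].$$

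Both bounds are $\lesssim1$. A second integration, in which we use $\gamma>1$, gives on $J$

$$z_0\asymp z,\qquad|\psi-\psi_0|\lesssim S:=\eta^\gamma(z^{1-\gamma}+e^{\gamma s/2})\lesssim1.\tag{4.10}$$

*Step 4. The sign of the killing rate.* If $\kappa\ge0$, put $\hat\psi=\psi_0$. Suppose that $\kappa<0$, and let $b=z(t_*)\gtrsim\eta$. On $[t_0,t_*]$, (4.8) gives the finer estimate $|\log(z/z_0)|\lesssim(\eta/z)^2+(\eta/b)^\gamma$. Hence, on that interval,

$$|z-z_0|+|\psi-\psi_0|\lesssim\eta^2/z+\eta^\gamma b^{1-\gamma}.$$

As $e^{t_*}\le\zeta$, we have $b\asymp z_0(t_*)\le\theta\zeta^\sigma$, and so $y_0\le z_0/(\theta\zeta^\sigma)\lesssim z/b$. Since $y_0$ is increasing and $\dot z_0\ge\sigma z_0$,

$$\psi_0-\kappa-z_0=(1-\sigma)\int_{-\infty}^ty_0z_0\le y_0z_0/\sigma\lesssim z^2/b.$$

Combining these estimates with $z\le\psi$, we find that

$$|\kappa|\lesssim z^2/b+\eta^2/z+\eta^\gamma b^{1-\gamma}$$

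at every point of $[t_0,t_*]$. At some such point $z=\eta^{2/3}b^{1/3}$. Since $\gamma\le4/3$, this yields $|\kappa|\lesssim\eta^\gamma b^{1-\gamma}\lesssim b$.

Define $\zeta_1>\zeta$ by $\theta\zeta_1^\sigma=\theta\zeta^\sigma+\sigma|\kappa|$, and put $\hat\psi=\theta\{(u+\zeta_1)^\sigma-\zeta_1^\sigma\}/\sigma$. As $|\kappa|\lesssim\theta\zeta^\sigma$, we have $\zeta_1\asymp\zeta$. Thus $\hat z:=d\hat\psi/dt\asymp z_0$, and

$$0\le\hat\psi-\psi_0=\theta\int_\zeta^{\zeta_1}(u+x)^{\sigma-1}dx\lesssim\eta^\gamma b^{1-\gamma}\min\{1,(\zeta/u)^{1-\sigma}\}.$$

We check that the right side is $\lesssim S$ on $J$. On $[t_0,t_*]$ this holds because $z\lesssim b$. After $t_*$, if $t_*<t_1$, it holds because (4.9) and $\sigma\gamma\le1$ give $(\zeta/u)^{1-\sigma}\lesssim(b/z)^{\gamma-1}$. If $t_*=t_1<t_2$, it holds because $b=1$.

In all cases we have obtained a function $\hat\psi$ of the form (2.5), with killing rate $\hat\kappa\ge0$, that satisfies (4.10) in place of $\psi_0$. Let $\tilde Q\in\mathscr C_\sigma$ be the corresponding prior, and let $\hat a_j$ be the analogues of $a_j$.

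*Step 5. Comparison of the EPPFs.* The bound (4.4) also holds for $\hat\psi$ and $\hat a_\lambda$. At the right end this follows as before, since $\hat\psi(t_2)\ge\psi(t_2)-C$. At the left end, $\hat\psi(t_0)-\hat\kappa\le\hat z(t_0)/\sigma\lesssim1$ gives $e^{-\hat\kappa}\lesssim p$. The first integral in (4.4) is then $\lesssim e^{-\hat\kappa}\hat z(t_0)^k\lesssim p\eta^2\le\varepsilon^2$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\ell,\infty)$. Put $\chi(t)=\chi_0(t-t_0)\chi_0(t_2-t)$. By (4.4), it remains to compare $\int\chi e^{-\psi}a_\lambda$ with $\int\chi e^{-\hat\psi}\hat a_\lambda$.

On $J$ we have $\hat a_j\le c_j\hat z\lesssim z$ and $a_j(t)\lesssim z(t-\ell)\lesssim z(t)$. The last inequality is (4.6) if $t-\ell\ge t_0$. Otherwise it follows from $z(t-\ell)\le\varepsilon e^{\psi(t_0)/4}=\eta$.

For $\omega\in[0,1]$, let $\psi^\omega=\omega\psi+(1-\omega)\hat\psi$, and define $a_j^\omega$ in the same way. By (4.1), $a_j-\hat a_j$ is obtained from $\psi-\hat\psi$ by a differential operator of order $j$ with constant coefficients. Differentiating in $\omega$ and integrating by parts in $t$ gives

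$$\frac d{d\omega}\int\chi e^{-\psi^\omega}a^\omega_\lambda\,dt=\int_J(\psi-\hat\psi)\Phi_\omega\,dt.$$

Here $\Phi_\omega$ is a linear combination, with coefficients depending only on $\lambda$, of terms $\chi^{(i)}e^{-\psi^\omega}a^\omega_{j_1}\cdots a^\omega_{j_m}$ with $i\le n$ and $j_1+\dots+j_m\le n$. Each term has $m\ge k-1\ge1$, because by (4.1) differentiation never lowers the number of factors. Hence $|\Phi_\omega|\lesssim pe^{-s}z(1+s)^{n-1}$. By (4.10), the modulus of the derivative is at most a constant times

$$p\eta^\gamma\int_Je^{-s}(1+s)^{n-1}\big(z^{2-\gamma}+ze^{\gamma s/2}\big)dt.$$

This integral is $\lesssim1$. Indeed, $z\,dt=ds$ and $\gamma/2<1$. Moreover $\int_{t_0}^{t_1}z^{2-\gamma}\lesssim1$ by (4.6), and $z^{2-\gamma}\lesssim z$ after $t_1$. Since $p\eta^\gamma=p^{1-\gamma/4}\varepsilon^\gamma\le\varepsilon^\gamma$, part (i) follows.

*Step 6. Optimality.* First take a Dirichlet process with total mass $\theta\to0$. Its EPPF is $\theta^k\prod_j(n_j-1)!/(\theta)_n$, where $(\theta)_n=\Gamma(\theta+n)/\Gamma(\theta)$. Thus

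$$\Delta_\sigma=\frac{\sigma^2\theta^4}{(\theta)_8}\asymp\theta^3,\qquad(2-\sigma)\Pi(2,2)-(1-\sigma)\Pi(3,1)=\frac{\sigma\theta^2}{(\theta)_4}\asymp\theta.$$

The second functional vanishes on $\mathscr C_\sigma$, so $d_4(\tilde P,\tilde Q)\gtrsim\theta$ for every $\tilde Q\in\mathscr C_\sigma$. No exponent larger than $1/3$ is possible.

Now let $\sigma>3/4$. Take the homogeneous NRMI with

$$\rho(dv)=\frac{\theta\,e^{v}}{\Gamma(1-\sigma)\,v^{1+\sigma}}\,\mathbb I_{(0,1]}(v)\,dv,\qquad\theta\to0.$$

Then $a_j=\theta A_j(u)$ and $\psi\lesssim\theta u^\sigma$, where $A_j$ does not depend on $\theta$. We have $A_j=O(u^j)$ as $u\to0$, and

$$A_j(u)=c_ju^j(u-1)^{\sigma-j}+O(e^{-u/2})\qquad\text{as }u\to\infty.$$

The leading terms cancel in $(1-\sigma)A_1A_3-(2-\sigma)A_2^2$, which is therefore square integrable with respect to $du/u$. By (3.2), $\Delta_\sigma\lesssim\theta^4$.

On the other hand, consider

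$$\Lambda=2\Pi(2,1)-(1-\sigma)\Pi(1,1)=\int_0^\infty e^{-\psi}a_1\{a_2-(1-\sigma)a_1\}\frac{du}u.$$

On $\mathscr C_\sigma$ we have $\Lambda\le0$, because $a_2/\{(1-\sigma)a_1\}=u/(u+\zeta)\le1$. In the present example, $A_1\{A_2-(1-\sigma)A_1\}\sim(1-\sigma)u^{2\sigma-1}$ as $u\to\infty$. The integrand is thus positive beyond a point $u_0$ that does not depend on $\theta$. The range $u\le u_0$ contributes $O(\theta^2)$ to $\Lambda$. The range $u_0\le u\le\theta^{-1/\sigma}$ contributes at least a constant times $\theta^{2-(2\sigma-1)/\sigma}=\theta^{1/\sigma}$.

As $1/\sigma<2$, we obtain $d_4(\tilde P,\tilde Q)\ge d_3(\tilde P,\tilde Q)\gtrsim\theta^{1/\sigma}$ for all $\tilde Q\in\mathscr C_\sigma$ and all small $\theta$. No exponent larger than $1/(4\sigma)$ is possible, and (ii) follows. $\square$
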